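# Learning Monotone DNFs using One Alternating Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of Vinodchandran's theorem that monotone DNF formulae are exactly learnable in polynomial time with a teaching assistant in SPP. We show that each bit of the sorted list of prime implicants of the target is the gap of a three-line nondeterministic machine, so the learner only has to ask for these bits. The one counting fact we use is that a nonempty finite set has as many even subsets as odd ones. The resulting learner is also nonadaptive.

## 1 Introduction

In this paper we revisit the learnability of monotone DNF formulae in the *teaching assistant* model of Arvind and Vinodchandran [2]. The main theorem of Vinodchandran [12, Theorem 2] says that an assistant in the class SPP suffices for this task. Our aim is a simpler proof of that theorem, working directly from the definitions.

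**The model and the class SPP.** In Angluin's model [1] a learner identifies a target concept by questioning a teacher. In the model of [2] its questions go to an assistant, and one measures how hard they are to answer given membership queries to the target. An SPP-assistant answers by means of a polynomial-time nondeterministic machine whose *gap*, the number of accepting paths minus the number of rejecting paths, is 1 for "Yes" and 0 for "No" [4]. The difficulty in designing one is that no other gap is permitted, even on questions that the learner never asks.

**The earlier proof.** The learner of [12] follows Angluin's algorithm. It maintains a hypothesis and repeatedly finds a shortest missing prime implicant by prefix search. Its assistant is built from three nested machines. The first guesses $i$ counterexamples with $k$ ones each. The second forms a sum of products to single out the correct $i$, and the third forms another product to single out the correct $k$. Each selection is verified by a three-way case analysis, and the construction relies on closure properties of GapP. We know of no other published proof.

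**The proof in this paper.** Our machine guesses two sets $T\subseteq S$ of prime implicants and reports one bit of the description of $T$, with sign $(-1)^{|S\setminus T|}$. On summing over $S$, every incomplete set $T$ cancels, which leaves the corresponding bit of the complete list. There is no hypothesis, search, ordering by length or count to determine, and we use no closure property or class inclusion. The learner makes $O(ln)$ queries for a target with $n$ variables and size at most $l$, as in [12], and it can now make them all at once.

**Prior results behind the method.** Testing an implicant by dropping one variable at a time comes from the algorithms of Valiant [11] and Angluin [1]. Guessing sets of witnesses and weighting them suitably is the method of Cai and Hemachandra [3] for machines with few accepting paths. The same method underlies the inclusions $\mathrm{FewP}\subseteq\mathrm{Few}\subseteq\mathrm{SPP}$ of Köbler, Schöning, Toda and Torán [7] and Fenner, Fortnow and Kurtz [4], which are the closest relatives of our argument. Reading a sorted witness list bit by bit comes from the parallel census technique of Selman [9] and Toda [10], which goes back to Hartmanis [6]; see [5] for its history. Our identity (1) is classical Möbius inversion on subsets [8].

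Once prime implicants are viewed as a small set of checkable witnesses, one could also prove the theorem by combining a prefix search with a relativized, promise version of $\mathrm{FewP}\subseteq\mathrm{SPP}$. Written out, that argument needs both a cancellation identity and a search. Our contribution is to apply the cancellation to the list of prime implicants itself, so that a single identity does all the work.

## 2 Notations and definitions

**Complexity theory.** For a nondeterministic machine $M$ with oracle $c$, let $gap_{M^c}(w)$ be the number of accepting paths minus the number of rejecting paths on input $w$. The instruction **Cancel** splits the current path into one accepting and one rejecting path, which together contribute 0 to the gap.

**Monotone concepts.** Order $\{0,1\}^n$ coordinatewise, and identify a string $z$ with the term $\bigwedge_{i:z_i=1}x_i$. The empty term is true and the empty disjunction is false. The class mDNF consists of the upward closed sets $c\subseteq\{0,1\}^n$, represented by disjunctions of such terms. Let $\min(c)$ be the set of minimal elements of $c$. These are its prime implicants. We use two immediate facts.

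(a) The disjunction of the terms in $\min(c)$ represents $c$. Indeed, a string is in $c$ exactly when it lies on or above a minimal element.

(b) Whether $z\in\min(c)$ can be decided with at most $n+1$ membership queries. Check that $z\in c$ and that changing any single 1 of $z$ to 0 gives a string outside $c$. Every string strictly below $z$ lies on or below one of these strings, so it too is outside $c$.

As in [12], we put $size(c)=|\min(c)|$. Every monotone DNF for $c$ contains each $z\in\min(c)$ as a term, since $z$ satisfies some term and, by minimality, equals it. So a bound on formula length is also a bound on $size(c)$, and our result holds for either measure.

**Learning theory.** We state the definitions of [2, 12] for mDNF. A tuple $\langle n,l,x,c\rangle$, where $x$ is a string, is *valid* if $c\subseteq\{0,1\}^n$ is upward closed and $size(c)\le l$. A *teaching assistant* is a set $L$ of valid tuples.

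**Definition 1.** *A teaching assistant $L$ is in* SPP(mDNF) *if there is a polynomial-time nondeterministic oracle machine $M$ such that, for every valid tuple $\langle n,l,x,c\rangle$, the value $gap_{M^c}(\langle 0^n,0^l,x\rangle)$ is 1 when the tuple is in $L$ and 0 when it is not.*

**Definition 2.** mDNF *is* FP-learnable with an SPP-assistant *if there are $L\in\mathrm{SPP}(\mathrm{mDNF})$ and a deterministic learner with the following property. For every upward closed $c\subseteq\{0,1\}^n$ and every $l\ge size(c)$, the learner, on input $\langle 0^n,0^l\rangle$, outputs a monotone DNF for $c$ in time polynomial in $n+l$. Its only access to $c$ is to write strings $x$ and be told whether $\langle n,l,x,c\rangle\in L$.*

## 3 Learning monotone DNFs using an SPP assistant

**Theorem 1 ([12]).** mDNF *is* FP*-learnable with an* SPP*-assistant.*

*Proof.* We define the assistant, show that it is in SPP, and then give the learner.

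Given $n$ and $l$, encode a set $T\subseteq\{0,1\}^n$ of at most $l$ strings as follows. List its elements in lexicographic order, put a 1 before each, and pad with 0s to length $(n+1)l$. Each such set has exactly one code, and codes can be recognized and decoded in polynomial time. Let $b_j(T)$ be the $j$th bit of the code of $T$. The assistant is

$$L=\{\text{valid }\langle n,l,j,c\rangle \mid 1\le j\le (n+1)l \text{ and } b_j(\min(c))=1\}.$$

*Claim.* $L\in\mathrm{SPP}(\mathrm{mDNF})$.

*Proof (of claim).* The machine $M$ cancels at once if the query is not an index $j$ with $1\le j\le(n+1)l$. Otherwise it runs as follows.

MACHINE $M^c(\langle 0^n,0^l,j\rangle)$

1. **Guess** two strings of length $(n+1)l$. **Cancel** unless they are the codes of sets $T$ and $S$, respectively, with $T\subseteq S$.
2. **Cancel** unless $S\subseteq\min(c)$ and $b_j(T)=1$.
3. **Accept** if $|S\setminus T|$ is even, and **Reject** if it is odd.

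By (b), line 2 takes at most $(n+1)l$ membership queries, so $M$ runs in polynomial time. On a valid tuple we have $|\min(c)|\le l$, so every pair $T\subseteq S\subseteq\min(c)$ is guessed exactly once. Hence

$$gap_{M^c}(\langle 0^n,0^l,j\rangle)\;=\sum_{T\subseteq\min(c)} b_j(T)\sum_{S:\;T\subseteq S\subseteq\min(c)}(-1)^{|S\setminus T|}\;=\;b_j(\min(c)).\tag{1}$$

To see the second equality, consider the inner sum. If $T=\min(c)$, it equals 1. Otherwise fix $z\in\min(c)\setminus T$. Adding $z$ to $S$ or removing it from $S$ pairs off terms of opposite sign, so the inner sum is 0. Thus the gap is 1 on tuples in $L$ and 0 on all other valid tuples, which proves the claim.

The learner reads off the code.

LEARNER$(0^n,0^l)$

1. Ask the queries $j=1,\dots,(n+1)l$.
2. Decode the answers as a set of terms, and output their disjunction.

By the definition of $L$, the answers form the code of $\min(c)$. By (a), the output represents $c$. The running time is polynomial in $n+l$. □

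The learner's queries depend only on $n$ and $l$, and their number is nearly optimal. There are $W\ge 2^n/(n+1)$ strings with exactly $\lfloor n/2\rfloor$ ones, and any $l$ of them form $\min(c)$ for some $c$. So for $1\le l\le W$, every learner, with any assistant, needs at least

$$\log_2\binom{W}{l}\;\ge\; l\log_2\frac{W}{l}\;\ge\; l\bigl(n-\log_2((n+1)l)\bigr)$$

queries in the worst case. This matches $(n+1)l$ up to a factor $1+o(1)$ whenever $l=2^{o(n)}$.
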